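# When Does MAML Reach the Global Minimum Without a Bounded Hessian?

Claude

*Autonomous unpublished manuscript*

## Abstract

Molybog and Lavaei showed that the objective of Model-Agnostic Meta-Learning (MAML) inherits a benign landscape from its task when the adaptation step is smaller than the inverse norm of the Hessian. For the linear-quadratic regulator (LQR) the Hessian is unbounded, so no step size meets this condition everywhere. We remove the condition for a broad class of tasks. As the adaptation step decreases, every stationary point but one becomes arbitrarily sharp or arbitrarily distant, and the remaining one is a global minimizer. We also determine the dimensions in which the MAML objective of every LQR task has no spurious local minima for small steps: this happens exactly when the state is scalar. For two states and one input we give a sharp geometric criterion.

## Introduction

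MAML (Finn, Abbeel, and Levine 2017) searches for a parameter that performs well after a gradient step of size $\eta$. The main theorem of Molybog and Lavaei (2021) says that if a task has no spurious local minima and $\eta\|\nabla^2 g\|<1$ uniformly, where $g$ is the adaptation loss, then the MAML objective has none either. Their LQR version certifies a limit point of the algorithm if this inequality happens to hold at that point.

The LQR cost blows up at the boundary of the stabilizing set. For every $\eta>0$, there is thus a layer of gains in which the inequality fails. Gains in this layer can have a low MAML cost, because one gradient step carries them far into the interior. We analyze the whole domain, including this layer, and find the following.

- The Hessian condition can be dropped. For small $\eta$, a meta step that is not too small, and almost every initialization, the only possible limit of MAML in a ball of diverging radius is a global minimizer. For controllable single-input LQR, the ball contains the whole domain.
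- The LQR landscape is benign for small $\eta$ whenever the state is scalar. In every other dimension, an open set of tasks has spurious local minima for all small $\eta$, with an optimality gap that does not vanish. For two states and one input, an explicit inequality separates the two behaviors.

### Linear-Quadratic Regulator

A task is a tuple $\tau=(A,B,Q,R,\Sigma_0)$ with $(A,B)$ stabilizable and $Q,R,\Sigma_0\succ0$. The dynamics are $s_{t+1}=As_t+Ba_t$, the policy is $a_t=-Ws_t$ with $W\in\mathbb R^{r\times d}$, and $\Sigma_0=\mathbb E\,s_0s_0^\top$. Put $M=A-BW$, and let $\mathcal S$ be the set of gains for which $M$ has spectral radius below one. The cost is

$$C(W)=\operatorname{tr}[(Q+W^\top RW)\Sigma_W],\qquad \Sigma_W=\sum_{t\ge0}M^t\Sigma_0(M^t)^\top .$$

It is rational on $\mathcal S$ and infinite elsewhere, and its sublevel sets are compact (Bu et al. 2019). Let $W^*$ be the optimal gain, $C^*=C(W^*)$, and $\bar R=R+B^\top PB$, where $P\succ0$ solves the Riccati equation. Fazel et al. (2018) show that, on $\mathcal S$,

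$$C(W)-C^*=\operatorname{tr}[(W-W^*)^\top\bar R\,(W-W^*)\Sigma_W],\tag{1}$$

$$C(W)-C^*\le \frac{\|\Sigma_{W^*}\|}{\sigma_{\min}(\Sigma_0)^2\,\sigma_{\min}(R)}\,\|\nabla C(W)\|^2.\tag{2}$$

By (1), $\nabla^2C(W^*)\succ0$. Hence $W^*$ and $C^*$ depend smoothly on $\tau$.

### Model-Agnostic Meta-Learning (MAML)

Let $f$ and $g$ be functions on an open set $\mathcal W\subseteq\mathbb R^n$. The adaptation map, the objective and its domain are

$$F_\eta(w)=w-\eta\nabla g(w),\qquad h_\eta=f\circ F_\eta,\qquad \mathcal D_\eta=\{w\in\mathcal W:F_\eta(w)\in\mathcal W\}.$$

For LQR, $f=g=C$ and $\mathcal W=\mathcal S$, so $\min h_\eta=h_\eta(W^*)=C^*$. MAML is the iteration $w\leftarrow w-\beta\nabla h_\eta(w)$ with meta step $\beta>0$. We say that it *converges* if the iterates stay in $\mathcal D_\eta$ and have a limit there.

With $z=F_\eta(w)$, $v=\nabla f(z)$, $K=\nabla^2f(z)$ and $J=I-\eta\nabla^2g(w)$, we have

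$$\nabla h_\eta=Jv,\qquad \nabla^2h_\eta=JKJ-\eta D^3g(w)[v,\cdot,\cdot].\tag{3}$$

Earlier analyses keep $J$ invertible. Fallah, Mokhtari, and Ozdaglar (2020) assume global smoothness and find stationary points. For LQR, Musavi and Dullerud (2023) find stationary points, with $\eta$ restricted by the Hessian at each iterate, and leave global convergence open. Toso et al. (2024) prove linear convergence up to a bias that is quadratic in the task heterogeneity. They work in a sublevel set of the task costs and restrict $\eta$ by a Hessian bound on that set. Fujinami et al. (2025) remove the bias for the average cost without adaptation, again in a sublevel set. These results do not address the region where $J$ can be singular.

We also use the known principle that gradient descent almost never converges to a point of curvature above $2/\beta$ (Ahn, Zhang, and Sra 2022; Bolte, Le, and Pauwels 2025; Muşat and Boumal 2025). Our contribution is to show that the unwanted stationary points of MAML must have such curvature.

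### Notation

Gains carry the Frobenius inner product and norm. For other matrices, $\|\cdot\|$ is the operator norm. Following Josz et al. (2018) and Molybog and Lavaei (2021), a function is *$\varepsilon$-global* if each of its local minima is within $\varepsilon$ of its infimum, and *global* if this holds with $\varepsilon=0$.

*Definable* refers to a fixed o-minimal structure on the real field (van den Dries 1998). This covers semialgebraic functions, as well as functions built from them with $\exp$ and $\log$. The symbols $\gtrsim$ and $\asymp$ hide positive constants, and $\sigma^\pm=\max(\pm\sigma,0)$ entrywise.

## Main results

We first describe the limits of the algorithm on one task. We then study the landscape for one LQR task, and finally consider similar tasks.

### Single task

**Assumption 1.** The functions $f\in C^2(\mathcal W)$ and $g\in C^3(\mathcal W)$ are definable. The function $f$ has a global minimizer $w^*$ with $\nabla^2f(w^*)\succ0$, and $\nabla f(z_k)\to0$ implies $z_k\to w^*$.

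No derivative is assumed to be bounded, and $g$ need not be related to $f$.

**Theorem 1.** *Under Assumption 1, there is a function $\kappa$ with $\kappa(\eta)\to\infty$ as $\eta\to0$ such that the following holds for all small $\eta$.*

*(a) The objective $h_\eta$ has a global minimizer $w_\eta=w^*+O(\eta)$, and every other stationary point $w$ satisfies*
$$\max\{\|w\|,\|\nabla^2h_\eta(w)\|\}>\kappa(\eta).$$

*(b) For all but countably many $\beta\ge2/\kappa(\eta)$ and almost every initialization, if MAML converges, then its limit is $w_\eta$ or has norm greater than $\kappa(\eta)$. If $\mathcal W$ is bounded, the limit is $w_\eta$.*

For LQR the growth of $\kappa$ is polynomial.

**Theorem 2.** *There is $\gamma=\gamma(d,r)>0$ such that, for every LQR task and all small $\eta$, every stationary point $W\ne W^*$ of $h_\eta$ satisfies*
$$\max\{\|W\|,\|\nabla^2h_\eta(W)\|\}>2\eta^{-\gamma}.$$
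*For all but countably many $\beta\ge\eta^\gamma$ and almost every initialization, if MAML converges, then its limit is $W^*$ or has norm greater than $\eta^{-\gamma}$. If $r=1$ and $(A,B)$ is controllable, the limit is $W^*$.*

Like Theorems 1 and 2 of Molybog and Lavaei, these statements concern convergent runs. The difference is that the admissible range of $\eta$ depends only on the task, with no Hessian condition at the limit. Convergent runs exist: for fixed $\beta<2/\|\nabla^2f(w^*)\|$ and small $\eta$, (3) shows that $w_\eta$ attracts a neighborhood.

The proofs are in the Appendix. They use the following form of the curvature principle.

**Lemma 1.** *Let $h$ be $C^2$ on an open set. For all but countably many $\beta>0$ and almost every initialization, if gradient descent with step $\beta$ converges in that set, then the eigenvalues of $\nabla^2h$ at the limit lie in $[0,2/\beta]$.*

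### Landscape of a single LQR task

Theorem 2 of Molybog and Lavaei also asserts that $h_\eta$ is global for LQR. That step of their proof invokes their Theorem 1, which requires a bounded Hessian. We now decide when the assertion holds on all of $\mathcal D_\eta$.

**Definition 1.** An LQR task is *benign* if, for all small $\eta$, every stationary point of $h_\eta$ is a global minimizer or has a Hessian with a negative eigenvalue.

**Definition 2.** An LQR task is *trapping* if there are $\varepsilon,L>0$ such that, for every small $\eta$, some compact set $\mathcal K\subset\mathcal D_\eta$ satisfies
$$C^*+\varepsilon<\min_{\mathcal K}h_\eta<\min_{\partial\mathcal K}h_\eta,\tag{4}$$
with $\|W\|\le L$ and $\|\nabla^2h_\eta(W)\|\le L/\eta$ on $\mathcal K$.

For a benign task $h_\eta$ is global. By Lemma 1, almost every convergent run then ends at a global minimizer, for all but countably many $\beta>0$. For a trapping task, $h_\eta$ fails to be $\varepsilon$-global for every small $\eta$.

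**Theorem 3.**

*(a) Every task with $d=1$ is benign.*

*(b) Let $d=2$, $r=1$ and $(A,B)$ be controllable, so that $\mathcal S$ is an open triangle. Put*
$$\mu=\min\,\langle W^*-V,\;V'-V\rangle,$$
*where the minimum is over ordered pairs of distinct vertices $V,V'$. The task is benign if $\mu>0$ and trapping if $\mu<0$.*

*(c) Every controllable task with $d\ge2$ and $r=1$ becomes trapping after a suitable linear change of state coordinates. For all $d\ge2$ and $r\ge1$, the trapping tasks contain a nonempty open set.*

The condition $\mu>0$ says that the perpendicular from $W^*$ to each side of the triangle lands inside that side. Perpendiculars appear because, near the boundary, adaptation moves a gain along the inward normal. This map folds at a corner, and the fold can create a local minimum.

**Example.** Consider the double integrator
$$A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad Q=I,$$
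with any $\Sigma_0\succ0$. The vertices of $\mathcal S$ are $(0,0)$, $(0,2)$ and $(4,4)$. Write $R=(k^4-3k^2+1)/4$ with $k>(1+\sqrt5)/2$, and put $b=(k^2+k-1)/2$. Substitution in the Riccati equation gives
$$P=\begin{pmatrix}1+k&b\\b&kb\end{pmatrix},\qquad W^*=\frac{(1,\,1+k)}{b}.$$
The inner products at the two acute vertices are positive. At $(0,2)$ they are $2(k^2-2)/b>0$ and $2(4-k^2)/b$. Therefore the task is **benign for $R<5/4$ and trapping for $R>5/4$**.

Trapping tasks show that the lower bound on $\beta$ in Theorem 2 is necessary, and that $\gamma\le1$ when $d\ge2$.

**Proposition 1.** *For a trapping task, small $\eta$ and $\beta\le\eta/L$, there is a nonempty open set of initializations from which MAML converges to a point with optimality gap greater than $\varepsilon$.*

*Proof.* The set $\Omega=\{W\in\mathcal K:h_\eta(W)<\min_{\partial\mathcal K}h_\eta\}$ is open and nonempty. Consider a gradient step from a point of $\Omega$. By the descent lemma, $h_\eta$ does not exceed its starting value along the step for as long as the step stays in $\mathcal K$. So the step never reaches $\partial\mathcal K$, ends in $\Omega$, and lowers $h_\eta$ by at least $\frac\beta2\|\nabla h_\eta\|^2$. A gradient sequence with this decrease converges if it stays in a compact set on which the objective is analytic (Absil, Mahony, and Andrews 2005). The limit lies in $\mathcal K$, and (4) applies. ∎

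### Several similar tasks

Both conclusions extend to nearby tasks. Fix a task $\tau_0$ and a small $\eta$, and write $h_\tau$ for the MAML objective of a task $\tau$. Let $\mathbb P$ be any distribution supported within distance $\delta$ of $\tau_0$. MAML now runs on $h_{\mathbb P}=\mathbb E\,h_\tau$, which is defined on the common domain of the tasks in the support.

**Proposition 2.**

*(a) If $\tau_0$ is trapping with gap $\varepsilon$, then $h_{\mathbb P}$ is not $\varepsilon$-global when $\delta$ is small.*

*(b) For every $\tau_0$ and $c>0$, there are $\delta_0,L'>0$ such that the following holds when $0<\delta\le\delta_0$. For all but countably many $\beta\ge\eta^\gamma$ and almost every initialization, a limit $W$ with $\|W\|\le\eta^{-\gamma}$ and $h_{\mathbb P}(W)\le c$ satisfies $h_{\mathbb P}(W)-\inf h_{\mathbb P}\le L'\delta^2$.*

*Proof.* On compact subsets of the domain of $h_{\tau_0}$, the $C^2$ distance from $h_{\mathbb P}$ to $h_{\tau_0}$ is $O(\delta)$. Applying this to $\mathcal K\cup\{W^*\}$ and using (4) proves (a).

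If (b) fails, Lemma 1 gives $\delta_k\to0$ and stationary points $W_k$ of $h_{\mathbb P_k}$ that obey the two stated bounds, have Hessian norm at most $2\eta^{-\gamma}$, and have gap above $k\delta_k^2$. For some $\tau_k$ in the support of $\mathbb P_k$, the adapted gain $Z_k$ has cost at most $c$, so $Z_k$ is bounded. Then $\nabla C_{\tau_k}(W_k)=(W_k-Z_k)/\eta$ is bounded, and by (2) so is $C_{\tau_k}(W_k)$.

The cost is jointly lower semicontinuous in the task and the gain. Hence a subsequence of $W_k$ converges in the domain of $h_{\tau_0}$, and Theorem 2 identifies the limit as $W^*$. Since $\nabla^2h_{\tau_0}(W^*)\succ0$ and $\nabla h_{\tau_0}(W_k)=O(\delta_k)$, we get $W_k-W^*=O(\delta_k)$.

The function $h_\tau(W)-C^*_\tau$ is smooth and nonnegative, and it vanishes at $(\tau_0,W^*)$. Thus $h_{\mathbb P_k}(W_k)-\mathbb E\,C_\tau^*=O(\delta_k^2)$. As $\inf h_{\mathbb P_k}\ge\mathbb E\,C^*_\tau$, this is a contradiction. ∎

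Part (a) shows that Proposition 3 of Molybog and Lavaei, on similar LQR tasks, does not hold on the whole domain.

## Conclusion

MAML does not need a Hessian bound for its limits to be globally optimal. With two or more states, its LQR objective can have spurious local minima for every small adaptation step. Those that remain bounded are so sharp that a meta step of at least $\eta^\gamma$ almost surely avoids them.

Some questions remain open. Our thresholds for $\eta$ are not explicit, and we do not determine the best $\gamma$ or settle the case $\mu=0$. When $\mathcal S$ is unbounded and $d\ge2$, we do not exclude spurious limits of norm above $\eta^{-\gamma}$.

## Appendix

### Proof of Lemma 1

We include the standard argument, since our domain is only an open set. Let $G=\mathrm{id}-\beta\nabla h$. Each point belongs to $\{\det DG=0\}$ for at most $n$ values of $\beta$, so this set is null for all but countably many $\beta$. For such $\beta$, the inverse function theorem shows that preimages of null sets under $G$ are null.

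Let $w$ be a fixed point at which the symmetric matrix $DG(w)$ has eigenvalues of modulus above one. Let $E$ be the span of their eigenvectors, and choose $\epsilon>0$ so that these moduli are at least $1+4\epsilon$. Take a closed ball $U$ around $w$ on which $\|DG-DG(w)\|\le\epsilon$.

If the difference $a$ of two points of $U$ satisfies $\|a_{E^\perp}\|\le\|a_E\|$, then the difference $a'$ of their images satisfies
$$\|a'_E\|\ge(1+2\epsilon)\|a_E\|\ge\|a'_{E^\perp}\|.$$
Hence the closed set of points whose orbits stay in $U$ meets each translate of $E$ at most once, and it is null by Fubini's theorem. The interiors of countably many such balls cover all these fixed points. An orbit that converges to one of them starts in an iterated preimage of one of the countably many null sets. ∎

### Proof of Theorem 1

We argue along a definable curve, in the spirit of Kurdyka (1998). Two standard facts are needed (van den Dries 1998). A definable family of nonempty sets has a definable selection. A definable real function of $\eta>0$ is $C^1$ and monotone near zero.

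It follows that a bounded definable curve $\varphi$ has a limit at zero, and that
$$\eta\,\varphi'(\eta)\to0.\tag{5}$$
Indeed, each coordinate of $\eta\varphi'$ is definable and so has a limit in $[-\infty,\infty]$. A nonzero limit would make $\varphi$ unbounded, by integration.

Let $U\subset\mathcal W$ be a closed ball centered at $w^*$. For small $\eta$, the map $w\mapsto w^*+\eta\nabla g(w)$ is a contraction of $U$. Its fixed point $w_\eta=w^*+O(\eta)$ satisfies $F_\eta(w_\eta)=w^*$, so it minimizes $h_\eta$. The matrix $J$ is invertible on $U$. A stationary point in $U$ therefore has $v=0$, hence $z=w^*$, and it equals $w_\eta$.

Let $\kappa_0(\eta)$ be the smaller of $1/\eta$ and the infimum of $\max\{\|w\|,\|\nabla^2h_\eta(w)\|\}$ over the other stationary points. We claim that $\kappa_0\to\infty$.

Otherwise, for some $L$, the definable set of $\eta$ that admit a stationary point outside $U$ with both norms at most $L$ accumulates at zero. It then contains an interval $(0,\eta_1)$. Select a definable $C^1$ curve $w(\eta)$ of such points. Its limit $w_0$ differs from $w^*$. Put $T=\nabla^2h_\eta(w)$ and $p=\eta w'$. Then $\|T\|\le L$, and $p\to0$ by (5).

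Stationarity means $Jv=0$, that is, $\eta\nabla^2g(w)v=v$. At fixed $w$ we have $\partial_\eta(Jv)=-\nabla^2g\,v-JK\nabla g$. Differentiating $Jv=0$ along the curve and multiplying by $\eta$ thus gives
$$Tp=v+JK(w-z).\tag{6}$$

First pair (6) with $v$. Since $J$ is symmetric and $Jv=0$, we obtain $\|v\|^2=\langle Tp,v\rangle$. Hence $\|v\|\le L\|p\|\to0$, and $z\to w^*$ by Assumption 1. In particular, $z$ is a bounded definable curve, so $\eta z'=Jp-(w-z)\to0$. This shows that $Jp\to w_0-w^*$.

Now pair (6) with $p$:
$$\langle Tp,p\rangle=\langle v,p\rangle+\langle K(w-z),Jp\rangle\;\longrightarrow\;\nabla^2f(w^*)[w_0-w^*,\,w_0-w^*]>0.$$
The left side tends to zero, which is a contradiction. Part (a) follows with $\kappa=\kappa_0/2$, and (b) follows from Lemma 1. ∎

### Proof of Theorem 2

By (1) and (2), $\|W-W^*\|^2\lesssim C(W)-C^*\lesssim\|\nabla C(W)\|^2$. So Assumption 1 holds, with $w_\eta=W^*$.

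The function $\kappa_0$, defined through the stationary points other than $W^*$, is semialgebraic jointly in $(\tau,\eta)$. Its graph is described by finitely many polynomials of degree at most some $D=D(d,r)$.

Fix $\tau$. The graph of $\kappa_0(\tau,\cdot)$ has empty interior. Hence, for small $\eta$, it lies in the zero set of one of these polynomials that is not identically zero in $(\eta,\kappa_0)$. By Puiseux's theorem and Theorem 1, $\kappa_0\sim c\eta^{-a}$ with $a,c>0$. Two distinct monomials $\eta^i\kappa_0^j$ of the polynomial must have the same order $i-aj$, so $a\ge1/D$.

Take $\gamma=1/(2D)$ and apply Lemma 1. For a controllable single-input system, the map from $W$ to the coefficients of the characteristic polynomial of $M$ is an affine bijection, so $\mathcal S$ is bounded. ∎

### Proof of Theorem 3

The positive statements share a reduction. Suppose that $W$ is stationary but is not a global minimizer. Put $Z=F_\eta(W)$, $v=\nabla C(Z)\ne0$ and $u=v/\|v\|$. By (3),
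$$\eta\nabla^2C(W)u=u,\qquad \nabla^2h_\eta(W)[u,u]=-\eta\|v\|\,D^3C(W)[u,u,u].\tag{7}$$
It suffices to show that any sequence of such points with $\eta\to0$ has a subsequence on which $D^3C(W)[u,u,u]>0$. By (7), the sequence leaves every compact subset of $\mathcal S$. We pass to subsequences freely. Dots denote derivatives at $W$ in the direction $u$.

#### Scalar state

If $B=0$, then $\nabla^2C$ is constant and no such sequence exists. Otherwise, view gains as vectors and put
$$b=B^\top,\qquad x=A-b^\top W,\qquad \phi=1-x^2,\qquad \rho=\|W-W^*\|.$$
By (1), $C-C^*=q(W)\psi(x)$, where $q$ is a positive definite quadratic form in $W-W^*$ and $\psi(x)=1/(1-x^2)$. We have $\psi^{(j)}=O(\phi^{-j-1})$ and $\psi''\asymp\phi^{-3}$. Along the sequence, $\rho\gtrsim1$, $\rho/\phi\to\infty$ and $x\to x_0\in[-1,1]$. Differentiation gives
$$\nabla C=-q\psi'b+\psi\nabla q,\qquad \nabla^2C=q\psi''\big(bb^\top+O(\phi/\rho)\big).\tag{8}$$

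We first note that $\eta\psi\to0$. This is clear if $|x_0|<1$. If $|x_0|=1$, it follows from
$$2>|x(Z)-x(W)|=\eta|b^\top\nabla C|\gtrsim\eta\rho^2/\phi^2.$$

On $b^\perp$, the quadratic form $\nabla^2C$ equals $\psi\nabla^2q=o(1/\eta)$. By the Courant–Fischer theorem, the eigenvalue $1/\eta$ in (7) must be the largest one. Let $\Pi$ be the projection onto $b^\perp$. Then (7) and (8) give
$$\eta q\psi''\|b\|^2\to1,\qquad \|\Pi u\|=O(\phi/\rho).$$
Consequently $\|Z-W\|=O(\phi)$, $\|Z-W^*\|\sim\rho$, and
$$\tilde x:=x(Z)=x-\frac{\psi'(x)}{\psi''(x)}+o(1)\;\longrightarrow\;\frac{4x_0^3}{1+3x_0^2}.$$
The gradient at $Z$ is
$$v=\psi(\tilde x)\big[-2\tilde x\,\psi(\tilde x)\,q(Z)\,b+\nabla q(Z)\big].\tag{9}$$

Suppose that $x_0=0$. Then $\rho\to\infty$ and $\|v\|=o(\rho^2)$, so $\|\Pi v\|=o(\rho)$. However, $b^\top(Z-W^*)$ is bounded, which gives
$$\langle\Pi\nabla q(Z),Z-W^*\rangle=2q(Z)+O(\rho)\asymp\rho^2.$$
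By (9), $\|\Pi v\|\gtrsim\rho$, a contradiction.

Thus $x_0\ne0$. Either $\rho\to\infty$ or $|\tilde x|\to1$, so the first term of (9) dominates. Hence $u\to-\operatorname{sgn}(x_0)\,b/\|b\|$ and $\dot x\to\operatorname{sgn}(x_0)\|b\|$. Along the sequence, $\psi'''$ has the sign of $x_0$ and magnitude $\asymp\phi^{-4}$. Therefore, eventually,
$$D^3C[u,u,u]=q\psi'''\dot x^3+O(\rho/\phi^3)>0.$$
This proves (a).

#### The cost on the triangle

Let $d=2$, $r=1$ and $(A,B)$ be controllable. The functions
$$\ell_1=\det(I-M),\qquad \ell_2=\det(I+M),\qquad \ell_3=1-\det M$$
are affine in $W$, and $\mathcal S=\{\ell_1,\ell_2,\ell_3>0\}$. With $N_1=\operatorname{adj}(I-M)$ and $N_2=\operatorname{adj}(I+M)$,
$$\Sigma_W=\frac1{2\ell_3}\left(\frac{N_1\Sigma_0N_1^\top}{\ell_1}+\frac{N_2\Sigma_0N_2^\top}{\ell_2}\right).$$
This is checked entrywise for diagonal $M$, and it extends to all stable $M$ by complex similarity and continuity.

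Put $\Delta=W-W^*$. The adjugate is linear on $2\times2$ matrices, and $\Delta\operatorname{adj}(B\Delta)=0$. So $\Delta N_i(W)=\Delta N_i(W^*)$, where $N_i(W^*)$ is invertible. By (1),
$$C-C^*=\frac1{\ell_3}\left(\frac{q_1}{\ell_1}+\frac{q_2}{\ell_2}\right)\tag{10}$$
for positive definite quadratic forms $q_i$ in $\Delta$.

Each $q_i/\ell_i=\ell_i\,q_i(\Delta/\ell_i)$ is strictly convex on $\mathcal S$. Indeed, it is the perspective of a strictly convex function, and $W\mapsto\Delta/\ell_i$ is injective because $\ell_i(W^*)\ne0$. For $Z\in\mathcal S$, the strictly convex function $q_1/\ell_1+q_2/\ell_2-(C(Z)-C^*)\ell_3$ vanishes at $Z$ and has gradient $\ell_3\nabla C$ there. It follows that
$$X\ne Z,\quad C(X)\le C(Z)\quad\Longrightarrow\quad\langle\nabla C(Z),X-Z\rangle<0.\tag{11}$$

By (10), near any $V\in\partial\mathcal S$ we can write $C=C^*+\Phi(x)$. Here the $x_i$ are positive smooth multiples of the affine functions $\ell_j$ that vanish at $V$, and
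$$\Phi=\sum_i\frac1{x_i}\quad\text{or}\quad\Phi=\frac1{x_1x_2}.\tag{12}$$
The sum has one term on an open side and two terms at the vertex $\ell_1=\ell_2=0$. The product occurs at the other two vertices. The vectors $n_i=\nabla x_i(V)$ are linearly independent.

#### The case $\mu>0$

Take a sequence as in (7), with $W\to V\in\partial\mathcal S$ and $u\to u_0$. Define
$$t=-\eta\nabla\Phi(x),\qquad m=\eta\nabla^2\Phi(x)\dot x,\qquad \xi_i=\dot x_i/x_i,\qquad \Theta=\eta D^3\Phi[\dot x,\dot x,\dot x].$$
The definition of $Z$ and the eigenvalue equation in (7) read
$$Z-W=\sum_it_i\nabla x_i,\qquad u=\sum_im_i\nabla x_i-\sum_it_i\nabla^2x_i\,u.\tag{13}$$
Since $\mathcal S$ is bounded, $t$ is bounded, and then so is $m$. Let $t\to\bar t\ge0$ and $m\to\bar m$. The chain rule gives $\eta D^3C[u,u,u]=\Theta+O(1)$, so it is enough to prove that $\Theta\to+\infty$.

For the sum in (12), we have $m_i=2t_i\xi_i$ and
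$$\Theta=-3\sum_im_i\dot x_i\xi_i=-\frac3{(2\eta)^{1/3}}\sum_i\operatorname{sgn}(m_i)\,|m_i|^{4/3}|\dot x_i|^{5/3}.\tag{14}$$
For the product, we have $t_i=\eta\Phi/x_i$, $m_1=t_1(2\xi_1+\xi_2)$, $m_2=t_2(\xi_1+2\xi_2)$, and
$$m\cdot\dot x=2\eta\Phi(\xi_1^2+\xi_1\xi_2+\xi_2^2),\qquad \Theta=-6\eta\Phi(\xi_1+\xi_2)(\xi_1^2+\xi_2^2).\tag{15}$$

In both cases the bounded quantity $m\cdot\dot x$ is at least $\sum_it_i\dot x_i^2/x_i$. So $\bar t_i>0$ forces $\dot x_i\to0$. The vector $u_0$ is then parallel to the straight side on which $x_i$ vanishes, so $\ddot x_i\to0$ as well. Pairing the second equation of (13) with $u$ now gives
$$m\cdot\dot x\to1.\tag{16}$$
In the product case, (15) and (16) reduce the goal to $\xi_1+\xi_2\to-\infty$.

*Case 1: $\bar t\ne0$.* Say $\bar t_1>0$. Then $\dot x_1\to0$. By (16), $V$ is a vertex and $m_2\dot x_2\to1$. Hence $\bar t_2=0$ and $Z\to V+\bar t_1n_1$.

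Let $e$ be the unit vector from $V$ along the side $x_1=0$, so that $u_0=\pm e$. By (11), $\langle u_0,W^*-V-\bar t_1n_1\rangle\le0$. Since $e\perp n_1$ and $\langle e,W^*-V\rangle>0$, we must have $u_0=-e$. Thus $\dot x_2$ has a negative limit and $\xi_2\to-\infty$.

For the sum, $\xi_1=m_1/(2t_1)$ is bounded, and (14) gives $\Theta\to+\infty$. For the product, $2\xi_1+\xi_2=m_1/t_1$ is bounded, so $\xi_1+\xi_2\to-\infty$.

*Case 2: $\bar t=0$.* Now $Z\to V$, so $u$ is a negative combination of the vectors $\nabla x_i(Z)$. Also $u_0=\sum_i\bar m_in_i$ by (13). Hence $\bar m\le0$. For the sum, (16) and the last expression in (14) give $\Theta\to+\infty$.

For the product, $\|\xi\|\to\infty$. Let $\xi/\|\xi\|\to\omega$, and suppose that $\omega_1+\omega_2\ge0$. By symmetry we may assume $\omega_1\ge|\omega_2|$. Then $m_1>0$ eventually, so $\bar m_1=0$ and $u_0=\bar m_2n_2$. In particular, $m_2$ and $\dot x_2$ have nonzero limits. Therefore
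$$\frac{x_2}{x_1}=\frac{m_1}{m_2}\cdot\frac{\xi_1+2\xi_2}{2\xi_1+\xi_2}\to0,\qquad \frac{\xi_1}{\xi_2}=\frac{\dot x_1}{\dot x_2}\cdot\frac{x_2}{x_1}\to0.$$
This contradicts $\omega_1\ge|\omega_2|$. Hence $\xi_1+\xi_2\to-\infty$, and the task is benign.

#### A criterion for trapping

In any dimension, call $V$ a *corner* if there are independent vectors $n_1,n_2$ and smooth functions $x_1,x_2$ such that, near $V$:

1. each $x_i$ is a positive smooth multiple of $\langle n_i,W-V\rangle$, with $\nabla x_i(V)=n_i$;
2. $\mathcal S=\{x_1,x_2>0\}$ and $C=C^*+\Phi(x_1,x_2)$, with $\Phi$ as in (12).

**Lemma 2.** *Let $V$ be a corner, let $e$ be the component of $n_2$ orthogonal to $n_1$, and put $\mathcal H=\{Z:\langle e,Z-V\rangle\ge0\}$. Suppose that, for some $\bar t>0$, the point $\bar Z=V+\bar tn_1$ lies in $\mathcal S\setminus\{W^*\}$ and is a strict local minimizer of $C$ on $\mathcal H$. Then the task is trapping.*

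*Proof.* Let $y$ be the projection of $W-V$ onto $\{n_1,n_2\}^\perp$, so that $\chi=(x_1,x_2,y)$ is a chart at $V$. We stretch the boundary layer with the proximal map of Moreau (1965),
$$\pi_\eta(\sigma)=\arg\min_{x>0}\;\eta\Phi(x)+\tfrac12\|x-\sigma\|^2.$$
The function $\Phi$ is convex and blows up at the boundary of the quadrant. Hence $\pi_\eta$ is a 1-Lipschitz homeomorphism of $\mathbb R^2$ onto the open quadrant, with inverse $x\mapsto x+\eta\nabla\Phi(x)$.

Comparison with any fixed $x>0$ shows that each limit point of $\pi_\eta(\sigma)$, as $\eta\to0$, is a nearest point to $\sigma$ in the closed quadrant. So $\pi_\eta(\sigma)\to\sigma^+$ locally uniformly, and
$$-\eta\nabla\Phi(\pi_\eta(\sigma))=\pi_\eta(\sigma)-\sigma\to\sigma^-.$$

Let $\mathcal N$ be a small closed ball of pairs $(\sigma,y)$ centered at $((-\bar t,0),0)$. On it, define $W_\eta=\chi^{-1}(\pi_\eta(\sigma),y)$ and $W_0=\chi^{-1}(\sigma^+,y)$. Uniformly on $\mathcal N$,
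$$F_\eta(W_\eta)\;\longrightarrow\;Z_0:=W_0+\sigma_1^-\nabla x_1(W_0)+\sigma_2^-\nabla x_2(W_0).\tag{17}$$
At the center of $\mathcal N$ we have $Z_0=\bar Z$.

Throughout $\mathcal N$ we have $\sigma_1<0$, so $x_1(W_0)=0$. Thus $W_0-V\perp n_1$, and $\nabla x_1(W_0)$ is a positive multiple of $n_1$. It follows that
$$\langle e,Z_0-V\rangle=\langle n_2,W_0-V\rangle+\sigma_2^-\langle e,\nabla x_2(W_0)\rangle.$$
If $\sigma_2>0$, the first term is positive and the second vanishes. If $\sigma_2<0$, the first vanishes and the second is positive, because $\nabla x_2(W_0)$ is then a positive multiple of $n_2$. So $Z_0\in\mathcal H$, and $Z_0\in\partial\mathcal H$ only when $\sigma_2=0$.

If $Z_0=\bar Z$, then $\sigma_2=0$, so $W_0-V$ is both parallel and orthogonal to $n_1$. This gives $W_0=V$ and $\sigma_1=-\bar t$, which is the center. For $\mathcal N$ small enough, the center is therefore the unique minimizer of $C\circ Z_0$ on $\mathcal N$, with value $C(\bar Z)>C^*$. By (17), the set $\mathcal K=W_\eta(\mathcal N)$, whose boundary is $W_\eta(\partial\mathcal N)$, satisfies (4) with $\varepsilon=(C(\bar Z)-C^*)/2$.

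Finally, $\eta\nabla\Phi$ is bounded on $\mathcal K$ and $|\partial_i\Phi|\gtrsim x_i^{-2}$, so $x_i\gtrsim\sqrt\eta$. Each further derivative of $\Phi$ contributes a factor $O(\eta^{-1/2})$. Hence $J=O(\eta^{-1/2})$ and $\eta D^3C=O(1/\eta)$ on $\mathcal K$. The set $F_\eta(\mathcal K)$ lies in a fixed compact subset of $\mathcal S$, so (3) gives $\|\nabla^2h_\eta\|=O(1/\eta)$. ∎

#### The case $\mu<0$

Choose vertices with $\langle W^*-V,V'-V\rangle<0$, and let $x_1$ vanish on the side $VV'$. The vector $e$ of Lemma 2 is a positive multiple of $V'-V$. So $\mathcal H$ meets $\mathcal S$ but does not contain $W^*$.

The cost attains its minimum on $\mathcal H$ at some $\bar Z$, which is unique by (11). Since $W^*$ is the only stationary point of $C$, we have $\bar Z\in\partial\mathcal H=V+\mathbb Rn_1$. The coefficient of $n_1$ is positive because $\bar Z\in\mathcal S$. Lemma 2 completes the proof of (b).

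#### Higher dimensions

Let $r=1$, $d\ge2$ and $(A,B)$ be controllable. By pole placement, choose $V$ so that $A-BV$ has spectrum $1,-1,0,\dots,0$. The functions $\ell_1=\det(I-M)$ and $\ell_2=\det(I+M)$ are affine, vanish at $V$, and have independent gradients.

Near $V$, let $\lambda_1,\lambda_2$ be the simple eigenvalues close to $1$ and $-1$, with spectral projectors $\Pi_1,\Pi_2$. In the series for $\Sigma_W$, the cross terms between these two modes sum to multiples of $1/(1-\lambda_1\lambda_2)$, which is smooth at $V$. The terms that involve the other modes converge geometrically. Hence
$$C-C^*=\frac{a_1}{1-\lambda_1^2}+\frac{a_2}{1-\lambda_2^2}+a_3,$$
where all coefficients are smooth and $a_i=\operatorname{tr}[(Q+W^\top RW)\Pi_i\Sigma_0\Pi_i^\top]>0$ for $i=1,2$. Put
$$x_1=\frac{1-\lambda_1^2}{a_1+a_3(1-\lambda_1^2)},\qquad x_2=\frac{1-\lambda_2^2}{a_2}.\tag{18}$$
These are positive smooth multiples of $\ell_1$ and $\ell_2$, so $V$ is a corner.

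Take a closed ball $U\subset\mathcal S$ around $W^*$ on which $C$ is strictly convex. For $\nu$ slightly above $\ell_2(W^*)/\ell_1(W^*)$, the half-space $\mathcal H=\{\ell_2\ge\nu\ell_1\}$ misses $W^*$ but contains points of $U$ with cost below $\min_{\partial U}C$. The unique minimizer $\bar Z$ of $C$ on $U\cap\mathcal H$ then lies in the interior of $U$ and on $\partial\mathcal H$.

Since $\ell_1(\bar Z)>0$, there is an inner product on gains in which $\nabla\ell_1$ is a positive multiple of $\bar Z-V$. A change of state coordinates $s\mapsto Ss$ sends $W$ to $WS^{-1}$ and preserves the cost, so a suitable $S$ makes this inner product Euclidean.

The function $\ell_2-\nu\ell_1$ vanishes at $V$ and at $\bar Z$. Its gradient is therefore orthogonal to $\nabla\ell_1$, and so it is a positive multiple of $e$. Thus $\mathcal H$ is the half-space of Lemma 2, and the transformed task is trapping.

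For $r>1$, append zero columns to $B$ and an identity block to $R$. If $W_2$ denotes the new rows of the gain, the cost becomes $C(W_1)+\operatorname{tr}(W_2\Sigma_{W_1}W_2^\top)$. By (18), $(V,0)$ is again a corner, and $(\bar Z,0)$ satisfies the hypothesis of Lemma 2.

Call the resulting task $\tau_0$, for any $r\ge1$. For tasks $\tau$ near $\tau_0$, the functions (18) and the inverse chart depend smoothly on $\tau$, and property 2 of a corner still holds. Property 1 is needed only to analyze the limit $Z_0$ at $\tau_0$. The uniform convergence (17) and the Hessian estimate therefore hold jointly as $(\tau,\eta)\to(\tau_0,0)$. Every task in a neighborhood of $\tau_0$ is trapping, which proves (c). ∎
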